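\documentclass[aps,prb,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{bm,braket,amsthm}
\usepackage{hyperref}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lmax}{\lambda_{\rm max}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\sfp}{{\sf p}}
\newcommand{\sfq}{{\sf q}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Capacity of Quantum $SU(d)$ Hopfield Networks at Large $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum $SU(d)$ Hopfield network consists of $N$ qudits coupled by the Hebb rule through $\alpha N$ Haar-random product memories. It has been argued that the all-to-all coupling reduces this model to the classical network on $\mathbb{C}P^{d-1}$. We show that at large $d$ the two have capacities of different orders. Taking first $N\to\infty$ and then $d\to\infty$, we prove a variational formula for the lowest energy at a given overlap with a memory. Defining the zero-temperature capacity by the presence of an extensive energy barrier between fixed windows of the overlap, we obtain a sharp threshold at $\alpha=(a_c+o(1))\,d^2$. The formula determines the constant $a_c$. We prove that $1\le a_c\le4\pi^2/3$, and that $1\le a_c\le3$ when the overlap is required to be at least $1/2$. Among product states, in contrast, the barrier survives up to loads of order $d^3$. Entanglement between the neurons therefore lowers the capacity by a factor of order at least $d$. The proof maps the quantum crosstalk to a problem on ordered random trees and uses neither replicas nor the static approximation.
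\end{abstract}

\maketitle

\section{Introduction}

In the generalized Hopfield networks introduced by Galitski~\cite{Galitski}, a memory $\mu=1,\dots,P$ assigns to each neuron $i=1,\dots,N$ a unit vector $\ket{\xi_i^\mu}\in\mathbb{C}^d$, defined up to a phase. In the quantum network each neuron is a qudit, and the Hamiltonian on $(\mathbb{C}^d)^{\otimes N}$ is
\begin{equation}
\label{H}
H=-\sum_{\mu=1}^PU_\mu,\qquad U_\mu=\frac1N\sum_{i<j}X_i^\mu X_j^\mu,\qquad X_i^\mu=\ket{\xi_i^\mu}\!\bra{\xi_i^\mu}_i-\frac1d .
\end{equation}
In terms of the Gell-Mann matrices and the Hebb matrix $\hat J_{ij}=N^{-1}\sum_\mu{\bm\xi}_i^\mu({\bm\xi}_j^\mu)^{\rm T}$ built from the Bloch vectors, $4H=-\frac12\sum_{i\ne j}{\bm\lambda}_i^{\rm T}\hat J_{ij}{\bm\lambda}_j$. The expectation of $H$ in product states is the energy of the classical network on $\mathbb{C}P^{d-1}$, without self-couplings. We measure the overlap with memory $\mu$ by the operator
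\begin{equation}
M_\mu=\frac1N\sum_i\ket{\xi_i^\mu}\!\bra{\xi_i^\mu}_i ,
\end{equation}
whose spectrum lies in $[0,1]$. Throughout, the $\ket{\xi_i^\mu}$ are independent and Haar distributed, and $P/N\to\alpha$.

A memory is stored as long as an energy barrier separates it from the states of lower overlap~\cite{Hopfield,AGS,Newman,Stojnic}. The replica method places the loss of this barrier at $\alpha_c\approx0.138$ for binary neurons~\cite{AGS}, and at $\alpha_c\approx4/(27n)$ for neurons on $\mathbb{S}^{n-1}$~\cite{Nicoletti}. On $\mathbb{C}P^{d-1}$ it predicts rapid growth, from $0.62$ at $d=3$ to about $40$ at $d=8$~\cite{Galitski}. The physical platforms proposed for these networks are quantum, so it matters whether this gain survives quantization. Ref.~\cite{Galitski} argues that mean-field theory returns the quantum model to the classical one. For $d=2$, a replica calculation in the static approximation also gives identical classical and quantum equations at zero temperature~\cite{Barney}.

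We prove that this picture fails at large $d$. We determine the energy landscape of (\ref{H}) as a function of the overlap, in the limit $N\to\infty$ followed by $d\to\infty$. Its barrier disappears at $\alpha\sim a_cd^2$, where $a_c$ is given by a one-neuron variational problem. Product states keep their barrier up to $\alpha=cd^3$. These are static results at zero temperature. They do not cover small $d$ or real-time recall, and we obtain bounds on $a_c$ but no closed form.

To our knowledge, no sharp capacity has been proved before for a Hopfield Hamiltonian with non-commuting Hebbian terms. The classical free energy at extensive load was obtained only recently~\cite{Camilli,Ali}. Closed quantum networks at high load have been studied by replica or signal-to-noise methods~\cite{Nishimori,Barney,Hu}. The closest rigorous results concern Gaussian couplings without a stored signal. For the Sachdev-Ye-Kitaev model, the annealed and quenched free energies agree~\cite{Anschuetz}, and the free energy and spectral edge are now known~\cite{Gamarnik,Basu,He}. From that work we borrow the concentration argument of Ref.~\cite{Anschuetz}, the representation of the disorder by bosons~\cite{Basu}, and the view of Wick pairings as sparse graphs~\cite{Gamarnik}. Random interactions of large qudits are known to lead to partially commuting words~\cite{Morampudi}, which give bounds on operator norms~\cite{Collins,Santos}. A capacity requires more than such bounds: we need the exact energy at each overlap, its slope, and the passage from Gaussian to Hebbian couplings.

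Section~\ref{sec:results} states the theorems. Section~\ref{sec:nature} explains the scale $d^2$, analyzes the one-neuron problem, and derives the capacity from the landscape. Section~\ref{sec:gauss} solves the model with Gaussian crosstalk, and Sec.~\ref{sec:hebb} transfers the solution to the Hamiltonian (\ref{H}). Section~\ref{sec:product} treats product states.

\section{Energy landscape of the quantum $SU(d)$ network}
\label{sec:results}

For a closed interval $I\subset[0,1]$ of positive length, let ${\cal E}_N(I)$ be the minimum of $\braket{\psi|H|\psi}/N$ over unit vectors in the spectral subspace $\{M_1\in I\}$. We write the load as
\[
\alpha=a\,d^2 .
\]
``With high probability'' means with probability tending to one as $N\to\infty$ at fixed $d$ and $a$.

Let $\nu$ be a probability measure on $[0,\infty)$ and $\rho$ a non-negative measure on $(0,\infty)$, both finitely supported. With $*$ denoting convolution, set
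\begin{equation}
\label{AXY}
\cA=\sum_x\sqrt{\nu(x)\,(\nu*\rho)(x)},\qquad \cX=\sum_xx\,\nu(x),\qquad
\cY=\sum_{\omega,\omega'}\frac{\rho(\omega)\rho(\omega')}{\omega+\omega'} .
\end{equation}
For $m\in[0,1]$ define
\begin{equation}
\label{W}
W(m)=\sup\Big\{2\cA-\cX-\tfrac12\cY\ :\ \nu(0)\ge m\Big\},
\end{equation}
where the supremum is over both $\nu$ and $\rho$, and
\begin{equation}
\label{F}
F_a(m)=\frac{m^2}2+\sqrt a\,W(m),\qquad
\bar F_a(m)=\max_{0\le m'\le1-m}\Big[\frac{m^2+m'^2}{2}+\sqrt a\,W(m+m')\Big].
\end{equation}
The term $\sqrt a\,W$ is the energy gained from the crosstalk. The variable $m'$ allows a second memory to condense.

\begin{theorem}[Landscape]
\label{thm:land}
Fix $a_0>0$, $\varepsilon>0$ and the interval $I$. There is a $d_0$ such that for all $d\ge d_0$ and all $a\ge a_0$, with high probability
\[
\Big|{\cal E}_N(I)+\max_{m\in I}\bar F_a(m)\Big|\le\varepsilon\sqrt a .
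\]
\end{theorem}

Since $d_0$ does not depend on $a$, the theorem also covers loads of order $d^3$. In the next statement $m_*$ is the smallest overlap accepted as retrieval; the simulations of Ref.~\cite{Galitski} use $m_*=1/2$. We write $I<I'$ if the intervals are disjoint and $I$ lies to the left of $I'$.

\begin{theorem}[Capacity]
\label{thm:cap}
The function $W$ is continuous and decreasing on $[0,1]$ and locally Lipschitz on $[0,1)$. For almost every $m$,
\begin{equation}
\label{slope}
4m(1-m)\le\Big(\frac m{W'(m)}\Big)^2\le(1-m)\min\Big\{\frac{2(1+m)}m,\frac{4\pi^2}3\Big\}.
\end{equation}
For $m_*\in[0,1)$ let
\begin{equation}
\label{ac}
a_c(m_*)=\mathop{\rm ess\,sup}_{m_*<m<1}\Big(\frac m{W'(m)}\Big)^2,
\end{equation}
so that $1\le a_c(1/2)\le3$ and $1\le a_c(0)\le4\pi^2/3$.

(i) If $0<a<a_c(m_*)$, there are intervals $I<I'$ in $[m_*,1]$ and $b>0$ such that, for all large $d$, with high probability ${\cal E}_N(I)\ge{\cal E}_N(I')+b$.

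(ii) If $a_1>a_c(m_*)$, then for any fixed intervals $I<I'$ in $[m_*,1]$ there is $b>0$ such that, for all large $d$ and all $a\ge a_1$, with high probability ${\cal E}_N(I)\le{\cal E}_N(I')-b\sqrt a$.
\end{theorem}

Below $a_c$, the lowest state with overlap in $I'$ must acquire an extensive energy to pass through $I$. Above $a_c$, the energy falls whenever the overlap is lowered by a fixed amount. Ripples whose width vanishes as $d\to\infty$ are not excluded. For small $a$, the bounds (\ref{slope}) locate the maximum of $F_a$ at
\begin{equation}
\label{overlap}
m=1-a/4+O(a^2).
\end{equation}
The classical network behaves differently.

\begin{theorem}[Product states]
\label{thm:prod}
There is an absolute constant $c_0$ with the following property. Let $\varepsilon>0$, $d\ge d_0(\varepsilon)$, $0<\alpha\le d^3$, and $\epsilon_{\rm cl}=c_0\sqrt{\alpha/d^3}+\varepsilon$. With high probability the state $\bigotimes_i\ket{\xi_i^1}$ has $\braket H/N\le-\frac12+\epsilon_{\rm cl}$, and every product state satisfies
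\[
\braket H/N\ge-\tfrac12\big[m^2+(1-m)^2\big]-\epsilon_{\rm cl},\qquad m=\braket{M_1}.
\]
\end{theorem}

Product states therefore face a barrier of height at least $N(\frac14-2\epsilon_{\rm cl})$ at $m=1/2$. This is extensive for $\alpha\le cd^3$, with $c>0$ an absolute constant.

In the proofs, $o(1)$ refers to $N\to\infty$. We write $o_d(1)$ for a quantity that vanishes when $N\to\infty$ and then $d\to\infty$, uniformly in $a\ge a_0$.

\section{The origin of the reduced capacity}
\label{sec:nature}

\subsection{Qualitative picture: Entangled pairs of neurons}

This subsection is motivation only. The crosstalk between two neurons is a $d^2\times d^2$ matrix whose entries have variance about $\alpha/(Nd^4)$. Moving a neuron off the memory costs one unit of energy. From the memory state, $2(d-1)$ matrix elements move one of the two neurons and $(d-1)^2$ move both. To first order, a product state responds only to the former and loses overlap $\alpha/d^3$. The latter create entangled pairs and cost overlap $N\cdot d^2\cdot\alpha/(4Nd^4)=a/4$, in agreement with (\ref{overlap}).

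When $a$ is of order one, a neuron that already belongs to a pair can pair again. Its pairs must be undone in reverse order, because other orders are suppressed by powers of $1/d$. Each neuron thus carries a stack, and it agrees with the memory only when the stack is empty. In (\ref{W}), $\rho$ is the spectrum of the bath formed by the other neurons, and $\nu$ is the law of the total energy in a stack.

\subsection{A single neuron and its stack}

Let $\rho$ be supported in a finite set $\Lambda\subset(0,\infty)$, and put
\[
C(\tau)=\sum_\omega\rho(\omega)e^{-\omega\tau},\qquad\text{so that}\qquad\cY=\int_0^\infty C(\tau)^2d\tau .
\]
A stack is a word $v$ with letters in $\Lambda$. Let $x(v)$ be the sum of its letters and $\emptyset$ the empty word. On $\ell^2(\text{words})$ define the symmetric operator $T$ whose non-zero entries are
\[
\braket{v\omega|T|v}=\braket{v|T|v\omega}=\sqrt{\rho(\omega)},\qquad\braket{v|T|v}=-x(v).
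\]
It has compact resolvent. For $h\ge0$ let $E(\rho,h)$ be the top eigenvalue of $T+h\ket\emptyset\!\bra\emptyset$. By the Perron-Frobenius theorem it is simple, with an eigenvector that is positive on the words connected to $\emptyset$. (If some $\rho(\omega)$ vanish, the other components are copies of $T$ shifted strictly downward.) For $0<m<1$ set
\begin{equation}
\label{dual}
w(\rho,m)=\max\big\{\braket{\varphi|T|\varphi}:\|\varphi\|=1,\ \varphi(\emptyset)^2\ge m\big\}=\min_{h\ge0}\,[E(\rho,h)-hm].
\end{equation}
The minimizer $h$ exists and is unique, because $E$ is convex and analytic in $h$, and $E\ge h$. The corresponding eigenvector has $\varphi(\emptyset)^2=\partial_hE\ge m$, with equality if $h>0$. This proves the second equality in (\ref{dual}).

\begin{lemma}
\label{lem:words}
(a) $W(m)$ is the supremum of $\braket{\varphi|T|\varphi}-\cY/2$ over $\rho$ and unit vectors with $\varphi(\emptyset)^2\ge m$. It suffices to use $\varphi\ge0$ whose support is finite and closed under deleting the last letter.

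(b) $0\le W(m)\le\sqrt{1-m}$, and every trial pair with a non-negative value has $\cY\le8$.

(c) $W$ is non-increasing, continuous on $[0,1]$ and locally Lipschitz on $[0,1)$. The same holds if $\rho$ in (a) is restricted to a fixed $\Lambda$.
\end{lemma}

\begin{proof}
(a) By truncation we may take $\varphi$ finitely supported. Let $\nu$ be the law of $x(v)$ under $\varphi^2$. The Cauchy-Schwarz inequality, applied at each value of $x(v)+\omega$, gives
\begin{equation}
\label{CS}
\sum_{v,\omega}\sqrt{\rho(\omega)}\,\varphi(v)\varphi(v\omega)\le\cA .
\end{equation}
Hence $\braket{\varphi|T|\varphi}\le2\cA-\cX$. Conversely, take a pair $(\nu,\rho)$. After an arbitrarily small change, $\nu(0)>0$ and $\rho$ charges every non-zero point of the support of $\nu$. With $x_l=\omega_1+\dots+\omega_l$, define
\[
\varphi(\omega_1\cdots\omega_k)^2=\nu(0)\prod_{l=1}^k\frac{\rho(\omega_l)\,\nu(x_l)}{(\nu*\rho)(x_l)}
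\]
if all $\nu(x_l)>0$, and $\varphi=0$ otherwise. Induction on $x$ shows that the words with sum $x$ have total weight $\nu(x)$. For this $\varphi$, (\ref{CS}) is an equality.

(b) The measure $\nu*\rho$ has no atom at $0$. For every $s>0$, therefore,
\[
\cA^2\le\sum_{x>0}(x+s)\nu(x)\sum_x\frac{(\nu*\rho)(x)}{x+s}\le[\cX+s(1-m)]\int_0^\infty C(\tau)e^{-s\tau}d\tau\le[\cX+s(1-m)]\sqrt{\frac{\cY}{2s}} .
\]
Optimizing over $s$ gives $\cA^2\le\sqrt{2\cX\cY(1-m)}\le z\sqrt{1-m}$, where $z=\cX+\cY/2$. Thus $2\cA-z\le\sqrt{1-m}$, and $2\cA\ge z$ forces $z\le4$. The pair $\nu=\delta_0$, $\rho=0$ has value $0$.

(c) By (\ref{dual}), $w(\rho,\cdot)$ is concave and non-negative. For the relevant $\rho$, part (b) gives $w(\rho,m)\le5$. Hence $W(m+t(1-m))\ge W(m)-5t$ for $0\le t<1$. The same holds at $m=0$, by approximating $\varphi$ with vectors that have $\varphi(\emptyset)\ne0$. Monotonicity is immediate, and continuity at $1$ follows from (b).
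\end{proof}

Let $\varphi$ be the eigenvector for $E=E(\rho,h)$, and define
\[
G(\tau)=\braket{\emptyset|e^{-\tau(E-T)}|\emptyset},\qquad B(\tau)=\sum_v\varphi(v)^2e^{-\tau x(v)},\qquad g(x)=\int_0^\infty e^{-x\tau}G(\tau)\,d\tau .
\]
Both $G$ and $B$ are Laplace transforms of probability measures on $[0,\infty)$. On the words that begin with $v$, the operator $T$ is a copy of $T-x(v)$. The Schur complement formula and the eigenvalue equation therefore give
\begin{equation}
\label{dyson}
\frac1{g(x)}=E+x-\sum_\omega\rho(\omega)g(x+\omega),\qquad\varphi(v\omega)=\sqrt{\rho(\omega)}\,g\big(x(v)+\omega\big)\varphi(v).
\end{equation}
The eigenvalue $E$ is analytic and even in each amplitude $\sqrt{\rho(\omega)}$, so it is continuously differentiable in $\rho$ up to the boundary. By (\ref{dyson}) and the Hellmann-Feynman formula,
\begin{equation}
\label{HF}
\frac{\partial E}{\partial\rho(\omega)}=\sum_v\varphi(v)^2g\big(x(v)+\omega\big)=\int_0^\infty G(\tau)B(\tau)e^{-\omega\tau}d\tau .
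\end{equation}
From now on, integrals without limits are over $\tau\in(0,\infty)$.

\begin{lemma}
\label{lem:GB}
Let $h>0$ and $m=\varphi(\emptyset)^2$. Then $\max\{m,G\}\le B\le1$, and
\begin{equation}
\label{moments}
\int G=\frac1h,\qquad\int\tau G=\frac1{mh^2},\qquad\int\tau CG=\frac{1-m}m .
\end{equation}
\end{lemma}

\begin{proof}
The equation $(E-T)\varphi=h\sqrt m\ket\emptyset$ gives $g(0)=1/h$ and $-g'(0)=1/(mh^2)$. Differentiating the first equation of (\ref{dyson}) at $x=0$ gives the third identity. The bounds $m\le B\le1$ are clear.

To prove $B\ge G$, consider the stationary Markov process on words with invariant law $\varphi^2$ and jump rates $T_{vv'}\varphi(v')/\varphi(v)$. A path $\gamma$ on $[0,\tau]$ has probability density
\[
\varphi(\gamma_0)\varphi(\gamma_\tau)\prod_{\rm jumps}T_{vv'}\ \exp\Big(-\int_0^\tau[E+x(\gamma_t)-h1_{\gamma_t=\emptyset}]\,dt\Big).
\]
Every path can be written uniquely as $v\gamma$, where the prefix $v$ is its shortest word and $\gamma$ visits $\emptyset$. Since $g$ decreases, (\ref{dyson}) gives $\varphi(vu)\le\varphi(v)\varphi(u)/\sqrt m$. The density of $v\gamma$ is therefore at most $\varphi(v)^2e^{-\tau x(v)}/m$ times that of $\gamma$. Summing over $v$ and $\gamma$ yields $m\le B(\tau)p_\tau$, where $p_\tau$ is the probability of visiting $\emptyset$ during $[0,\tau]$.

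Started at $\emptyset$, the process is at $\emptyset$ after a time $s\le\tau$ with probability at least $G(s)\ge G(\tau)$. The strong Markov property at the first visit then gives $m\ge p_\tau G(\tau)$. Hence $B\ge G$.
\end{proof}

\subsection{Critical capacity}

We now prove Theorem~\ref{thm:cap}, using Theorem~\ref{thm:land} for parts (i) and (ii). The first step is to show that optimal baths approximately satisfy $C=GB$. With (\ref{dyson}), this is a self-consistency condition of the kind met in the non-crossing approximation~\cite{Bickers} and in the Sachdev-Ye model~\cite{SY}.

Take increasing finite sets $\Lambda_n$ whose union is dense in $(0,\infty)$. Let $W_n(m)$ be the maximum of $w(\rho,m)-\cY/2$ over $\rho$ supported in $\Lambda_n$. The maximum exists because we may assume $\cY\le8$. Moving the letters of a finitely supported $\varphi$ slightly shows that $W_n\uparrow W$.

Let $m$ range over a compact subset of $(0,1)$. Take a maximizer $\rho$ and its field $h$ from (\ref{dual}). Since $h$ is unique, $w$ is differentiable, with $\partial_mw=-h$ and $\partial_\rho w=\partial_\rho E$ (Danskin's theorem). Thus $W_n'(m)=-h$ wherever this derivative exists. By (\ref{HF}), optimality in $\rho$ reads
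\begin{equation}
\label{KKT}
\int(GB-C)\,e^{-\omega\tau}\le0\quad\text{for }\omega\in\Lambda_n,\qquad\text{with equality if }\rho(\omega)>0 .
\end{equation}
This says that $C$ is the $L^2$ projection of $GB$ onto the convex cone generated by the functions $e^{-\omega\tau}$, $\omega\in\Lambda_n$.

Even if $h=0$, we have $B\ge m$ and $G(\tau)\ge me^{-h\tau}$. The latter holds because adding the field $h$ raises the weight of a path by at most $e^{h\tau}$. So (\ref{KKT}) and $\cY\le8$ give $m^2/(\omega+h)\le2/\sqrt\omega$. Choosing one small $\omega$, we find $h\ge h_0>0$ for all large $n$, and Lemma~\ref{lem:GB} applies.

The functions $GB$ are decreasing and bounded by $\min\{1,1/(h_0\tau)\}$, so they form a precompact family in $L^2$. Each is a positive mixture of exponentials and lies in the closure of the union of the cones. Hence $\|C-GB\|_2\to0$ uniformly as $n\to\infty$. Since $\|\tau G\|_2^2\le1/(mh^3)$, (\ref{moments}) gives
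\begin{equation}
\label{J}
{\cal J}:=\int\tau G^2B\longrightarrow\frac{1-m}m\qquad\text{uniformly as }n\to\infty .
\end{equation}

We bound ${\cal J}$ in three ways. Write $G(\tau)=\Ev e^{-x\tau}$, and let $y$ be an independent copy of the random variable $x$. Then $\Ev x^{-1}=1/h$, $\Ev x^{-2}=1/(mh^2)$ and $\int\tau G^2=\Ev(x+y)^{-2}$. First, $(x+y)^2\ge4xy$ and $B\le1$ give
\begin{equation}
\label{J1}
{\cal J}\le\frac1{4h^2}.
\end{equation}
Second, $h^{-2}=\Ev[(x+y)^{-1}(x^{-1}+y^{-1})]$, while $\Ev(x^{-1}+y^{-1})^2=2(1+m)/(mh^2)$. The Cauchy-Schwarz inequality and $B\ge m$ give
\begin{equation}
\label{J2}
{\cal J}\ge\frac{m^2}{2(1+m)h^2}.
\end{equation}
Third, with $\tau_0=4/(mh)$, H\"older's inequality gives the Carlson-type bound
\[
\frac3{4h}\le\int_0^{\tau_0}\Big(1-\frac\tau{\tau_0}\Big)G\,d\tau\le\Big(\int\tau G^3\Big)^{1/3}\Big(\int_0^{\tau_0}\frac{(1-\tau/\tau_0)^{3/2}}{\sqrt\tau}d\tau\Big)^{2/3}.
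\]
The last integral equals $3\pi\sqrt{\tau_0}/8$. Using $B\ge G$, we obtain
\begin{equation}
\label{J3}
{\cal J}\ge\frac{3m}{4\pi^2h^2}.
\end{equation}
Equations (\ref{J})--(\ref{J3}) bound $h=-W_n'(m)$ from both sides. Integrating these bounds over an interval and letting $n\to\infty$ proves (\ref{slope}).

For (i) and (ii), note that $\bar F_a(m)=\max_{m'}[F_a(m+m')-mm']$. If $a<a_c(m_*)$, then $F_a'(m_1)>0$ at some $m_1>m_*$. The maximum of $F_a$ on $[m_1,1]$ is then attained at some $m_2>m_1$, and $\bar F_a(m_1)<F_a(m_2)\le\bar F_a(m_2)$. Theorem~\ref{thm:land}, applied to short intervals around $m_1$ and $m_2$, gives (i).

If $a\ge a_1>a_c(m_*)$, then $F_a'(m)/\sqrt a\le-m\,[a_c(m_*)^{-1/2}-a_1^{-1/2}]$ almost everywhere on $[m_*,1]$. In particular $\bar F_a=F_a$ there, and Theorem~\ref{thm:land} gives (ii). \qed

\section{Gaussian crosstalk at fixed overlap}
\label{sec:gauss}

For each pair $e=\{i,j\}$, let $\Gamma_e$ be an independent GUE matrix acting on the two qudits. We normalize it by $\Ev\braket{y|\Gamma_e|x}\braket{y'|\Gamma_e|x'}=d^{-2}\delta_{xy'}\delta_{yx'}$, where $x,y,x',y'$ are pairs of labels in $\{1,\dots,d\}$. The law of
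\[
V=N^{-1/2}\sum_e\Gamma_e
\]
is invariant under changes of basis at each neuron. In any fixed state, $\braket V$ has variance at most $N/(2d^2)$, because two-neuron density matrices have purity at most one. For deterministic Hermitian $K$, Gaussian concentration therefore gives
\begin{equation}
\label{conc}
\Ev e^{\beta\lmax(V+K)}\le\exp\Big[\beta\,\Ev\lmax(V+K)+\frac{\beta^2N}{4d^2}\Big].
\end{equation}

\begin{proposition}
\label{prop:up}
Let $M=N^{-1}\sum_i\Pi_i$, where the $\Pi_i$ are deterministic one-neuron projectors of a common rank $r\le4d^{3/4}$. Then $\Ev\lmax\big(V-NW(M)\big)\le N\,o_d(1)$, uniformly in $r$.
\end{proposition}

\begin{proposition}
\label{prop:low}
Let $n_s=N^{-1}\sum_i\ket s\!\bra s_i$ for $s=1,2$. Let $\Phi$ be continuous on the triangle $m_1,m_2\ge0$, $m_1+m_2\le1$. Then
\[
N^{-1}\Ev\lmax\big(V+N\Phi(n_1,n_2)\big)\ge\max_{m_1,m_2}\,[W(m_1+m_2)+\Phi(m_1,m_2)]-o_d(1).
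\]
\end{proposition}

\subsection{An inequality for ordered random trees}

Fix an integer $\Delta$. By a \emph{tree} we mean a rooted tree, possibly infinite, with degrees at most $\Delta$ and with the edges at each vertex ordered from bottom to top. The one-vertex tree is denoted by $\emptyset$. A \emph{branch} is a tree with a marked gap in the order at its root. We identify a tree with the branch whose gap is on top.

Cutting an edge at the root of a tree gives two branches $(t,t')$, where $t$ contains the root. For a probability law $\sfp$ on trees, let $\sfq$ be the measure on pairs of branches obtained by summing over all such cuts. We call $\sfp$ \emph{unimodular} if $\sfq$ is symmetric~\cite{AldousLyons}. For example, take a finite graph with ordered edges at each vertex. Its universal cover, rooted at a uniform vertex, has a unimodular law, and $\sfq$ gives mass $1/N$ to each directed edge.

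Let $\sfp_R$ be the law of the tree truncated at depth $R$. Let $\sfq_R$ be the image of $\sfq$ when $t$ is truncated at depth $R$ and $t'$ at depth $R-1$. Define
\[
\cA_R(\sfp)=\sum_{t,t'}\sqrt{\sfq_R(t,t')\,\sfp_R(t)\,\sfp_{R-1}(t')} .
\]

\begin{lemma}
\label{lem:tree}
For all $\Delta$ and $\varepsilon>0$ there is an $R$ such that $\cA_R(\sfp)\le W(\sfp(\emptyset))+\varepsilon$ for every unimodular $\sfp$.
\end{lemma}

\begin{proof}
The unimodular laws form a weakly compact set, on which $\cA_R$ and $W(\sfp(\emptyset))$ are continuous. By the Cauchy-Schwarz inequality, $\cA_R$ is non-increasing in $R$. By Dini's theorem it suffices to prove $\lim_R\cA_R\le W(\sfp(\emptyset))$ for each $\sfp$. Introduce the matrix $K_R(t,t')=\sqrt{\sfq_R(t,t')}$, the vector $u_R=\sqrt{\sfp_R}$, and the number
\[
w_R=\langle u_R,(K_RK_R^{\rm T})^{1/2}u_R\rangle .
\]

\emph{Step 1: $w_R\le W(\sfp(\emptyset))$.} We drop the index $R$. A tree of depth $R$ is a word whose letters are branches of depth $R-1$. Thus $\varphi=\sqrt{\sfp_R}$ is a unit vector in $\bigoplus_k{\cal H}^{\otimes k}$, where ${\cal H}$ is the real $\ell^2$ space of letters. Let $\ell(f)$ append $f\in{\cal H}$ to a word. For an operator $\Omega$ on ${\cal H}$, let $\widehat\Omega$ be the sum of its actions on the tensor factors. Since $K(t,t')$ is the value of $\varphi$ on the word obtained by filling the gap of $t$ with $t'$,
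\[
\langle\varphi,\ell(f)\varphi\rangle=\langle u,Kf\rangle,\qquad\langle\varphi,\widehat\Omega\varphi\rangle=\Tr(\Omega K^{\rm T}K).
\]
Write the polar decomposition $K={\sf U}Q$, with $Q=(K^{\rm T}K)^{1/2}$, and choose
\[
f={\sf U}^{\rm T}u,\qquad\Omega=\int_0^\infty e^{-sQ}ff^{\rm T}e^{-sQ}ds\ \ge0 .
\]
The integral converges because $f$ lies in the range of $Q$. We have $Q\Omega+\Omega Q=ff^{\rm T}$, and consequently
\[
\langle u,Kf\rangle=\langle f,Qf\rangle=w,\qquad\Tr(\Omega Q^2)=w/2 .
\]
In an eigenbasis of $\Omega$, with eigenvalues $\omega_k$, the same equation reads $(\omega_k+\omega_l)Q_{kl}=f_kf_l$. In particular $f_k=0$ when $\omega_k=0$. The measure $\rho=\sum_kf_k^2\delta_{\omega_k}$ thus lives on $(0,\infty)$ and has $\cY=\langle f,Qf\rangle=w$.

Let $\nu$ be the spectral measure of $\widehat\Omega$ in the state $\varphi$. Then $\nu(0)\ge\sfp(\emptyset)$ and $\cX=w/2$. Expanding $\varphi$ in the eigenbasis, the argument for (\ref{CS}) gives $\cA\ge\langle\varphi,\ell(f)\varphi\rangle=w$. Therefore $W(\sfp(\emptyset))\ge2w-w/2-w/2=w$.

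\emph{Step 2: $\lim\cA_R\le\lim w_R$.} Let $\lambda$ be the sum of $\sfp$ and the marginal of $\sfq$. Dividing by the square root of the $\lambda$-measure of each truncated branch embeds all our $\ell^2$ spaces in $L^2(\lambda)$. By martingale convergence, $u_R\to u=(d\sfp/d\lambda)^{1/2}$ in $L^2(\lambda)$. The matrix $K_R$ becomes the integral operator with kernel
\[
k_R(t,t')=\sqrt{\frac{\sfq_R(t,t')}{\lambda_R(t)\lambda_{R-1}(t')}} .
\]
The non-negative martingale $k_R^2$ converges almost everywhere to the density $k^2$ of the part of $\sfq$ that is absolutely continuous with respect to $\lambda\otimes\lambda$. By unimodularity $k$ is symmetric, so it defines a self-adjoint operator $K$.

The kernels $k_R$ are bounded in $L^2$ and hence converge in $L^1$. All row and column integrals of $k_R^2$ are at most one. For bounded $f$, the functions $K_Rf$ and $K_R^{\rm T}f$ are therefore uniformly bounded and converge in $L^1$, hence in $L^2$. Since $\|K_R\|\le\sqrt\Delta$, both $K_R$ and $K_R^{\rm T}$ converge strongly to $K$. It follows that $(K_RK_R^{\rm T})^{1/2}\to|K|$ strongly, and
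\[
\lim\cA_R=\lim\langle u_R,K_Ru_{R-1}\rangle=\langle u,Ku\rangle\le\langle u,|K|u\rangle=\lim w_R .\qedhere
\]
\end{proof}

\subsection{Upper bound: Disorder as a gas of bosons}

We prove Proposition~\ref{prop:up}. Choose bases in which $\Pi_i$ projects on the labels $1,\dots,r$. Introduce one boson mode for every pair $e$ and every transition $x\to y$ of its labels. The operators $d^{-1}(b^\dagger_{e,x\to y}+b_{e,y\to x})$ commute, and in the vacuum they have the joint law of the entries $\braket{y|\Gamma_e|x}$. Thus $V$ is represented by $L+L^\dagger$, where
\[
L=\frac1{d\sqrt N}\sum_{e,x,y}\ket y\!\bra x_e\,b^\dagger_{e,x\to y}.
\]
A \emph{configuration} ${\bf n}$ consists of the neuron labels $\sigma_i$ and the boson occupation numbers. A \emph{move} chooses a pair $e$ and new labels $y$, relabels the two neurons, and adds the corresponding boson.

Let $K=V+N[1-W(M)]$. In the configuration basis it has non-negative entries. Let $K_p$ be its compression to configurations with at most $p=\lceil N\ln^2d\rceil$ bosons. Then
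\[
\Ev\Tr K^{2p}=\sum_\sigma\big\|K^p\ket{\sigma,{\rm vac}}\big\|^2\le d^N\|K_p\|^{2p},
\]
and $d^{N/2p}=1+o_d(1)$. By the Perron-Frobenius theorem, it suffices to prove
\begin{equation}
\label{goal}
2\braket{\psi|L|\psi}\le N\braket{\psi|W(M)|\psi}+N\,o_d(1)
\end{equation}
uniformly over unit vectors $\psi\ge0$ with at most $p$ bosons.

\emph{Stacks.} View the bosons as the edges of a multigraph on the neurons. Each boson at neuron $i$ records an old label $x_i$ and a new label $y_i$. We list the stack of $i$ from the top down, starting with $z=\sigma_i$. As long as $z>r$ and exactly one unlisted boson at $i$ has new label $z$, we list that boson and replace $z$ by its old label.

Put $\Delta=\lceil\sqrt d\rceil$, and take $R$ from Lemma~\ref{lem:tree} with $\varepsilon=1/d$. Let ${\cal G}({\bf n})$ consist of the bosons that belong to the stacks of both their endpoints, and whose endpoints each carry at most $\Delta$ bosons. Delete from ${\cal G}({\bf n})$ all edges on cycles of length at most $2R+2$. We call what remains the \emph{skeleton}. It is ordered by the stacks, so it defines a unimodular law $\sfp^{\bf n}$. A neuron with $\sigma_i\le r$ has an empty stack, and hence
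\begin{equation}
\label{empty}
\sfp^{\bf n}(\emptyset)\ge M({\bf n}).
\end{equation}

Call a move on $\{i,j\}$ \emph{good} if three conditions hold. Both neurons carry fewer than $\Delta$ bosons. At each of them, the new label exceeds $r$ and differs from the new labels of the bosons already there. The distance between $i$ and $j$ in ${\cal G}({\bf n})$ exceeds $2R+2$.

A good move has matrix element $1/(d\sqrt N)$. It adds one edge to the skeleton, on top at both ends, and leaves the rest of the skeleton unchanged. Cutting the new edge returns, to depth $R$, the trees that $i$ and $j$ had before the move.

\emph{Bad moves.} At most $2p/\Delta$ neurons carry $\Delta$ or more bosons. At every other neuron, at most $r+\Delta$ labels are excluded. Only $o(N^2)$ pairs are too close. So each configuration has $O(d^{-1/4})N^2d^2$ bad moves. The matrix element of a move is $\sqrt{n'}/(d\sqrt N)$, where $n'$ is the final occupation of its mode. The final configuration and the mode determine the move, and the occupations sum to at most $p$. By the Cauchy-Schwarz inequality, the bad moves contribute $O(\sqrt{d^{-1/4}Np})=N\,o_d(1)$ to (\ref{goal}).

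\emph{Good moves.} Fix $\theta>0$. For a configuration ${\bf n}$ and truncated branches $t,t'$, set
\[
z_{\bf n}(t,t')=\Big[\frac{\sfq^{\bf n}_R(t,t')+\theta}{\sfp_R^{\bf n}(t)\sfp_{R-1}^{\bf n}(t')+\theta}\Big]^{1/2}.
\]
A good move ${\bf n}\to{\bf n}'$ changes these numbers by $O(1/N)$, with a constant depending on $\Delta$, $R$ and $\theta$. We absorb the factor $2$ in (\ref{goal}) by summing over ordered pairs $(i,j)$. If $t,t'$ are the truncated trees of $i,j$ in ${\bf n}$, then
\[
\frac{\psi({\bf n})\psi({\bf n}')}{d\sqrt N}\le\frac{z_{\bf n}(t,t')}{2d^2N}\,\psi({\bf n})^2+\frac{1+O(1/N)}{2z_{{\bf n}'}(t,t')}\,\psi({\bf n}')^2 .
\]
Sum the first term over all ordered pairs and all $d^2$ new labels. Sum the second over all directed edges of the skeleton of ${\bf n}'$, each of which arises from at most one move. The good moves then contribute at most
\[
N\sum_{\bf n}\psi({\bf n})^2\sum_{t,t'}\sqrt{[\sfq_R^{\bf n}(t,t')+\theta]\,[\sfp_R^{\bf n}(t)\sfp_{R-1}^{\bf n}(t')+\theta]}+O(1).
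\]
The number of pairs $(t,t')$ does not depend on $N$. For $\theta$ small enough, depending on $d$, the inner sum is thus at most $\cA_R(\sfp^{\bf n})+1/d$. By Lemma~\ref{lem:tree}, (\ref{empty}) and the monotonicity of $W$, this is at most $W(M({\bf n}))+2/d$. This proves (\ref{goal}). \qed

\subsection{Lower bound: Non-crossing histories}

We prove Proposition~\ref{prop:low}. By continuity, it suffices to treat a point with $m_1+m_2>0$. Take $\rho$ and a finitely supported $\varphi$ as in Lemma~\ref{lem:words}(a), with $m_0=\varphi(\emptyset)^2\ge m_1+m_2$. Let $\ket\sigma$ be a basis state in which fractions $m_1/m_0$ and $m_2/m_0$ of the neurons have labels $1$ and $2$, and the rest have label $3$. Put
\[
Z=\Ev\braket{\sigma|e^{\beta[V+N\Phi(n_1,n_2)]}|\sigma}.
\]
By (\ref{conc}), $N^{-1}\Ev\lmax(V+N\Phi)\ge(\beta N)^{-1}\ln Z-\beta/(4d^2)$. We bound $Z$ from below, with $\beta$ independent of $d$.

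Expand $Z$ in the Dyson series in $V$ and apply Wick's theorem. All terms are non-negative. A contraction is a chord, which carries two times and one pair of neurons. It changes their labels at the first time and undoes this change at the second. Keep only the terms in which the chords at each neuron do not cross, and in which every chord opens to labels in $\{3,\dots,d\}$. After summing over these labels, a chord has weight $(1-2/d)^2dt\,dt'/N$. The term also carries the factor $\exp(N\int_0^\beta\Phi\,dt)$. In this factor, a neuron with initial label $s=1,2$ counts towards $n_s$ exactly when it has no open chord.

Divide $[0,\beta]$ into bins of length $\theta$. A \emph{diagram} $D$ is a non-crossing partial matching of the bins. Let ${\cal Q}$ be a probability law on diagrams, and let $q_\kappa$ be the probability that $D$ contains a given pair of bins $\kappa$. Assign diagrams to the neurons with frequencies ${\cal Q}+o(1)$ in each of the three groups, using every non-empty diagram an even number of times. There are $\exp[-N\sum{\cal Q}\ln{\cal Q}+o(N)]$ such assignments. For each $\kappa$, pair up in all possible ways the $N_\kappa=Nq_\kappa+o(N)$ neurons whose diagrams contain $\kappa$. Integration over the times gives the factor
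\[
(N_\kappa-1)!!\,\Big(\frac{\theta^2}N\Big)^{N_\kappa/2}=\exp\Big\{\frac{Nq_\kappa}2\big[\ln(q_\kappa\theta^2)-1\big]+o(N)\Big\}.
\]
For $\kappa=(k,k')$ put $C_\kappa=C(\theta|k-k'|)$. We use the elementary inequality $\frac q2[\ln(q\theta^2)-1]\ge q\ln(\theta^2C_\kappa)-\frac12\theta^2C_\kappa^2$, and the bound $\sum_\kappa\theta^2C_\kappa^2\le\beta\cY$, which holds because $C$ decreases. They give
\begin{equation}
\label{Zlow}
\frac{\ln Z}N\ge\sum_D{\cal Q}(D)\ln\frac{\prod_{\kappa\in D}\theta^2C_\kappa}{{\cal Q}(D)}-\frac{\beta\cY}2+\inf\int_0^\beta\Phi\,dt-o_d(1),
\end{equation}
where the infimum is over the retained terms.

We choose ${\cal Q}$ by means of a Markov chain $(v_k)$ on the support of $\varphi$, which takes one step per bin. It moves from $v$ to a neighboring word $v'$ with probability $\theta T_{vv'}\varphi(v')/\varphi(v)$, and it stays with the remaining probability $1-\theta s(v)$. For small $\theta$ the chain is irreducible and aperiodic, with invariant law $\varphi^2$. Moreover,
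\[
\sum_v\varphi(v)^2[s(v)-x(v)]=\braket{\varphi|T|\varphi}.
\]
Start the chain at $\emptyset$ and condition it to end at $\emptyset$. The probability $p_\beta$ of this event tends to $m_0$ as $\beta\to\infty$. Match the step that appends a letter with the step that deletes it, and let ${\cal Q}$ be the law of the resulting diagram.

Give a closed path the weight $\prod_{\rm letters}\theta^2\rho(\omega)\cdot\exp[-\theta\sum_kx(v_k)]$. The weights of the paths with diagram $D$ sum to at most $\prod_{\kappa\in D}\theta^2C_\kappa$. The conditional probability of a path is $p_\beta^{-1}\prod_{\rm letters}\theta^2\rho(\omega)\prod_{\rm stays}[1-\theta s(v_k)]$. By the log-sum inequality, the first sum in (\ref{Zlow}) is at least
\[
\theta\,\Ev\Big[\sum_{\rm stays}s(v_k)-\sum_kx(v_k)\Big]+\ln p_\beta=\beta\big[\braket{\varphi|T|\varphi}-O(\theta)\big]-O_\theta(1).
\]
Here we used that the conditioned chain approaches its invariant law exponentially fast away from the two ends. This is the change of measure of Donsker and Varadhan~\cite{DV}. For the same reason, $(n_1,n_2)=(m_1,m_2)+O(\theta)$ in all retained terms, outside $O_\theta(1)$ bins.

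Now let $N\to\infty$, $d\to\infty$, $\beta\to\infty$ and $\theta\to0$, in this order. The resulting lower bound is $\braket{\varphi|T|\varphi}-\cY/2+\Phi(m_1,m_2)$, and Lemma~\ref{lem:words}(a) completes the proof. \qed

\section{From Gaussian to Hebbian couplings}
\label{sec:hebb}

The Hebbian crosstalk cannot simply be replaced by $\sqrt a\,V$, because any memory may condense. We therefore treat small and large overlaps separately. In this section and the next,
\[
\delta=d^{-3/4},\qquad r=\lceil3/\delta\rceil,\qquad O_\mu=M_\mu-1/d .
\]

\subsection{Uncondensed memories}

The identity $(X_i^\mu)^2=(1-2/d)X_i^\mu+(d-1)/d^2$ shows that $U_\mu$ is a function of $O_\mu$:
\begin{equation}
\label{U}
U_\mu=\frac N2O_\mu^2-\frac12\Big(1-\frac2d\Big)O_\mu-\frac{d-1}{2d^2}.
\end{equation}
Define $\tilde U_\mu=U_\mu1(O_\mu\le\delta)$. For large $N$ we have $U_\mu\ge\tilde U_\mu\ge-1/d$. We compare $\tilde U_\mu$ with an independent copy $U'_\mu$ of $V/(d\sqrt N)$, by Lindeberg's replacement method~\cite{Chatterjee}.

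\begin{lemma}
\label{lem:lind}
Let $\beta=a^{-1/2}\ln^2d$, and let $K_0$ be a deterministic Hermitian operator. Put $Z=\Tr e^{\beta(K_0+\sum\tilde U_\mu)}$ and $Z'=\Tr e^{\beta(K_0+\sum U'_\mu)}$, with sums over any fixed set of memories. Then, uniformly in $K_0$,
\[
\ln\Ev Z\le\ln\Ev Z'+N\,o_d(1),\qquad\Ev\ln Z\ge\Ev\ln Z'-N\,o_d(1),\qquad{\rm Var}\ln Z=O(N).
\]
\end{lemma}

\begin{proof}
Let $Y$ be $\tilde U_\mu$ or $U_\mu'$. By invariance under one-neuron unitaries, the expectation of any function of $Y$ is a multiple of the identity. We first show that
\begin{equation}
\label{mgf}
\Ev e^{sY}=O(1)\qquad\text{for real }|s|\le1/\delta .
\end{equation}
For $U'_\mu$, the bound for Gaussian matrix series~\cite{Tropp} gives $\Ev e^{sY}\le e^{s^2\|\Ev Y^2\|/2}\le e^{s^2/(4d^2)}$. For $\tilde U_\mu$, note that $NM_\mu$ is binomial with parameters $(N,1/d)$ under the normalized trace. By Bernstein's inequality, $|O_\mu|\ge t$ has probability at most $2e^{-Nt^2/\delta}$ for $t\le\delta$. Since $|\tilde U_\mu|\le\frac N2O_\mu^21(|O_\mu|\le\delta)+\delta$, this proves (\ref{mgf}). It also shows that $\Ev(U_\mu-\tilde U_\mu)^2=o(1)$.

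Fix a Hermitian $K$, let $\braket\cdot$ be the state proportional to $e^K$, and put ${\cal R}_Y(s)=\Tr e^{K+sY}/\Tr e^K$. For complex $s$, the standard inequalities~\cite{Bhatia}
\[
|\Tr e^{K+sY}|\le\Tr e^{K+({\rm Re}\,s)Y}\le\Tr\big(e^Ke^{({\rm Re}\,s)Y}\big)
\]
and (\ref{mgf}) give $\Ev|{\cal R}_Y(s)|^2=O(1)$ on the disk $|s|\le1/(2\delta)$. By Cauchy's formula, the $k$th Taylor coefficient of ${\cal R}_Y$ has $L^2$ norm $O((2\delta)^k)$. The first coefficient is $\braket Y$. The second is half the Duhamel form $(Y,Y)$, a quadratic form with $0\le(Y,Y)\le\braket{Y^2}$.

In computing moments of these two coefficients we may replace $\tilde U_\mu$ by $U_\mu$, with an error $o(1)$ that is uniform in $K$. Let $t_0=d^{-1/2},t_1,\dots,t_{d^2-1}$ be an orthonormal basis of the Hermitian $d\times d$ matrices, so that $\sum_kt_k^2=d$. Expand in the operators $t_k^{(i)}t_l^{(j)}$, $i<j$. Both $U_\mu$ and $U'_\mu$ then have centered, uncorrelated coefficients. For $U_\mu$ the variance is $[Nd(d+1)]^{-2}$ when $k,l\ge1$, and zero otherwise. For $U_\mu'$ it is $(Nd^2)^{-2}$ for all $k,l$. It follows that $\Ev\braket Y=o(1)$ and $\Ev\braket Y^2=O(d^{-4})$, and that the two values of $\Ev(Y,Y)$ differ by $O(d^{-3})$.

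Put $\zeta=\beta^2d^{-11/5}$. Since $(\beta\delta)^3=O(\zeta)$, we conclude that for large $N$
\[
\Ev{\cal R}_{\tilde U}(\beta)-\Ev{\cal R}_{U'}(\beta)=O(\zeta),\qquad\Ev[{\cal R}_{\tilde U}(\beta)-1]^2=O(\zeta).
\]
Also $\Ev{\cal R}_{U'}(\beta)\ge1$ by convexity, and ${\cal R}_{\tilde U}(\beta)\ge e^{-\beta/d}\ge1/2$. We have $\ln x\le x-1$ for all $x>0$, and $\ln x\ge x-1-(x-1)^2$ for $x\ge1/2$. Therefore
\[
\Ev{\cal R}_{\tilde U}\le[1+O(\zeta)]\,\Ev{\cal R}_{U'},\qquad\Ev\ln{\cal R}_{\tilde U}\ge\Ev\ln{\cal R}_{U'}-O(\zeta),\qquad\Ev\ln^2{\cal R}_{\tilde U}=O(\zeta).
\]
Replace the memories one at a time, conditioning on all the others. The accumulated error is $O(P\zeta)=O(Nd^{-1/5}\ln^4d)$, which proves the first two claims. The third follows from the Efron-Stein inequality.
\end{proof}

A sum of $P-O(1)$ copies of $U'_\mu$ has the law of $\sqrt{a+o(1)}\,V$. Proposition~\ref{prop:up} implies $\Ev\|V\|=O(N)$, so this $o(1)$ is harmless. Note also that $\beta^{-1}\ln\Tr e^{\beta K}$ lies between $\lmax(K)$ and $\lmax(K)+N\sqrt a/\ln d$.

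For a set $S$ of memories, let $\Pi_i^S$ project on the span of $\{\ket{\xi_i^\mu}:\mu\in S\}$, and put $M_S=N^{-1}\sum_i\Pi_i^S$.

\begin{lemma}
\label{lem:sets}
With high probability, simultaneously for all $S$ with $1\le|S|\le r$,
\begin{equation}
\label{sets}
\Big\|M_S-\sum_{\mu\in S}M_\mu\Big\|=O(d^{-1/8}),\qquad\sum_{\mu\notin S}\tilde U_\mu\le N\sqrt a\,[W(M_S)+o_d(1)].
\end{equation}
The first bound holds at every fixed load $\alpha>0$.
\end{lemma}

\begin{proof}
There are polynomially many sets $S$, so it suffices to obtain an exponentially small failure probability for each. The Gram matrix of at most $r\le d$ independent Haar vectors differs from the identity by $O(\sqrt{r/d})$ in expected norm~\cite{Vershynin}. This norm equals $\|\Pi_i^S-\sum_{\mu\in S}\ket{\xi_i^\mu}\!\bra{\xi_i^\mu}\|$. Hoeffding's inequality over the neurons gives the first bound.

For the second, condition on the memories in $S$ and take $K_0=-N\sqrt a\,W(M_S)$ in Lemma~\ref{lem:lind}. With Proposition~\ref{prop:up} and (\ref{conc}), this gives $\ln\Ev Z\le\beta N\sqrt a\,o_d(1)$. Markov's inequality finishes the proof.
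\end{proof}

The first bound in (\ref{sets}) limits condensation. In any state, put $m_\mu=\braket{M_\mu}$ and $S=\{1\}\cup\{\mu:m_\mu>\delta\}$. Any $r$ overlaps sum to at most $1+O(d^{-1/8})$, whereas $r\delta\ge3$. Hence
\begin{equation}
\label{few}
|S|\le r,\qquad\sum_{\mu\in S}m_\mu\le1+O(d^{-1/8}).
\end{equation}

\subsection{Condensed memories}

A low-energy state may be a superposition in which different memories condense. We remove such superpositions by measuring a few neurons, an idea used in Refs.~\cite{BoumanFehr,BH}. Fix a continuous function $\phi$ on $[0,1]$ and set
\[
K=-H+N\sqrt a\,\phi(M_1).
\]

\begin{lemma}
\label{lem:measure}
With high probability there is a unit vector $\psi$ with $\braket K\ge\lmax(K)-o(N)$ such that, for every $\mu$, the spectral subspace $\{|M_\mu-\braket{M_\mu}|>3N^{-1/10}\}$ has weight at most $N^{-4}$ in $\psi$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, with high probability all pair interactions $N^{-1}\sum_\mu X_i^\mu X_j^\mu$ have norm at most $N^{-2/5}$. Fix such memories and start from a top eigenvector of $K$. Choose $k=\lceil N^{1/4}\rceil$ neurons at random and measure each in an independent Haar-random basis, with outcomes $\ket{u_i}$. On average over the outcomes, the state of the other neurons is unchanged. So the mean of $\braket H$ changes by $O(kN^{3/5})=o(N)$. The mean of $N\braket{\phi(M_1)}$ changes by $o(N)$ because $\phi$ is uniformly continuous.

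Fix $\mu$, and let $\hat m_\mu$ be the average of $(d+1)|\braket{u_i|\xi_i^\mu}|^2-1$ over the measured neurons. The measurement operators for $|\braket{u_i|\xi_i^\mu}|^2$ commute with the unitaries that fix $\ket{\xi_i^\mu}$. They are therefore combinations of $\ket{\xi_i^\mu}\!\bra{\xi_i^\mu}$ and its complement. Thus the joint law of $\hat m_\mu$ and a subsequent measurement of $M_\mu$ on the other neurons can be generated classically. We first measure all $N$ projectors, then sample $k$ of the resulting bits, and add bounded, centered, conditionally independent noise to each. By Hoeffding's inequalities, $|M_\mu-\hat m_\mu|>N^{-1/10}$ has probability at most $4\exp(-c_dN^{1/20})$.

Sum over $\mu$ and apply Markov's inequality. Except for outcomes of total probability $N^{-4}$, the state after the measurement has weight at most $N^{-4}$ on each subspace $\{|M_\mu-\hat m_\mu|>N^{-1/10}\}$. Since $\|K\|=O(N^2)$, one of these remaining outcomes has $\braket K\ge\lmax(K)-o(N)$. For this outcome $|\braket{M_\mu}-\hat m_\mu|\le2N^{-1/10}$.
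\end{proof}

\subsection{Proof of Theorem~\ref{thm:land}}

We first show that, with high probability,
\begin{equation}
\label{test}
\frac{\lmax(K)}{N\sqrt a}=\max_m\Big[\frac{\bar F_a(m)}{\sqrt a}+\phi(m)\Big]+o_d(1).
\end{equation}

For the upper bound, take $\psi$ from Lemma~\ref{lem:measure}, and define $m_\mu$ and $S$ as in (\ref{few}). If $\mu\notin S$, the subspace $\{O_\mu>\delta\}$ has weight at most $N^{-4}$. Hence $\sum_{\mu\notin S}\braket{U_\mu-\tilde U_\mu}=o(1)$. If $\mu\in S$, (\ref{U}) gives $\braket{U_\mu}/N\le\frac12m_\mu^2+d^{-2}+o(1)$. Let $s=\sum_{\mu\in S}m_\mu$. By Lemma~\ref{lem:measure} and the first bound in (\ref{sets}), $\|(M_S-s)\psi\|=o_d(1)$. The second bound in (\ref{sets}) and the continuity of $W$ now give
\[
\frac{\braket K}N\le\frac12\sum_{\mu\in S}m_\mu^2+\sqrt a\,\big[W(\min\{s,1\})+\phi(m_1)+o_d(1)\big].
\]
Put $m'=\min\{s,1\}-m_1$. By (\ref{few}), $\sum_{\mu\in S\setminus\{1\}}m_\mu^2\le m'^2+o_d(1)$. This proves the upper bound in (\ref{test}).

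For the lower bound, condition on memories $1$ and $2$. At each neuron choose a basis whose first two vectors come from $\ket{\xi_i^1},\ket{\xi_i^2}$ by the Gram-Schmidt procedure. Then $n_1=M_1$, and with high probability $\|n_2-M_2\|\le N^{-1}\sum_i|\braket{\xi_i^1|\xi_i^2}|=O(d^{-1/2})$. Consequently
\[
K\ge\sum_{\mu\ge3}\tilde U_\mu+N\sqrt a\,\Phi(n_1,n_2)-N\,o_d(1),\qquad\Phi(m_1,m_2)=\frac{m_1^2+m_2^2}{2\sqrt a}+\phi(m_1).
\]
For $a\ge a_0$ these functions $\Phi$ form a precompact family, so Proposition~\ref{prop:low} holds for them uniformly. Combining it with the last two claims of Lemma~\ref{lem:lind} and Chebyshev's inequality gives the lower bound in (\ref{test}).

It remains to pass from test functions to the window $I$. The functions $\bar F_a/\sqrt a$, $a\ge a_0$, are non-negative, uniformly bounded and equicontinuous. Taking $\phi=-\kappa\,{\rm dist}(\cdot,I)$ with $\kappa$ large in (\ref{test}) gives $-{\cal E}_N(I)\le\max_I\bar F_a+\varepsilon\sqrt a$.

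For the reverse bound, let $I_0$ be a slightly smaller closed interval in the interior of $I$, and take $\phi=-\kappa\,{\rm dist}(\cdot,I_0)$. Choose Lipschitz functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1$ is supported in $I$ and $\chi_2$ vanishes near $I_0$. Writing $\chi_l$ for $\chi_l(M_1)$, we have the localization identity
\[
K=\sum_l\chi_lK\chi_l+\frac12\sum_l[\chi_l,[\chi_l,K]].
\]
The operator $K$ changes $NM_1$ by at most two, so the double commutators have norm $O(\|K\|/N^2)=O(1)$. By (\ref{test}) with $\phi=0$, the operator $-H/(N\sqrt a)$ is bounded above by a constant that depends only on $a_0$. For $\kappa$ large, $K/(N\sqrt a)$ is therefore below $-1$ on the range of $\chi_2$. On the range of $\chi_1$, $K/N$ is at most $-{\cal E}_N(I)$. Since the maximum in (\ref{test}) is non-negative, we obtain $-{\cal E}_N(I)\ge\max_{I_0}\bar F_a-\sqrt a\,o_d(1)$. Equicontinuity completes the proof. \qed

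\section{Comparison with the classical network}
\label{sec:product}

We finally prove Theorem~\ref{thm:prod}. For a product state $s=\bigotimes_i\ket{s_i}$, put
\[
x_{i\mu}=\braket{s_i|X_i^\mu|s_i},\qquad y_\mu=\frac1N\sum_ix_{i\mu},\qquad Z_\mu(s)=N\min\{y_\mu^2,\delta^2\}.
\]
The variance $v=\Ev x_{i\mu}^2$ does not depend on $s$, and $\Ev Z_\mu=v+o(1)$. Hoeffding's inequality, applied to the entries of $\sum_\mu X_i^\mu\otimes X_i^\mu$, shows that with high probability $N^{-1}\sum_\mu x_{i\mu}^2=\alpha v+o(1)$ for all $i$ and $s$. Therefore
\begin{equation}
\label{prodE}
\frac{\braket H}N=-\frac12\sum_\mu(y_\mu^2-\delta^2)_+-\frac12\Xi(s)+o(1),\qquad\Xi(s)=\frac1N\sum_\mu[Z_\mu(s)-\Ev Z_\mu].
\end{equation}
For the memory state, the first sum is at least $1-o_d(1)$. For a state with $\braket{M_1}=m$, it is at most $m^2+(1-m)^2+o_d(1)$ by (\ref{few}). It remains to bound $\Xi$ uniformly, which we do by chaining.

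The $x_{i\mu}$ are centered, with subexponential norm $O(1/d)$. By Bernstein's inequality, $|y_\mu|\ge t$ has probability at most $2e^{-cNt^2d/\delta}$ for $t\le\delta$. Here and below $c>0$ is an absolute constant that may decrease from line to line. Thus $\Ev e^{cdZ_\mu/\delta}=O(1)$.

Define the squared distance between two product states as the average, over neurons, of the squared Hilbert-Schmidt distance between their projectors. If $s$ and $s'$ are within distance $\eta$, then $\sqrt N(y_\mu-y'_\mu)$ has variance $O(\eta^2/d^2)$. For large $N$, Rosenthal's inequality bounds its eighth moment by $O(\eta^8/d^8)$, and that of $\sqrt Ny_\mu$ by $O(d^{-8})$. The increment $D_\mu=Z_\mu(s)-Z_\mu(s')$ is centered, and it therefore satisfies $\Ev D_\mu^4=O(\eta^4/d^8)$. By the Cauchy-Schwarz inequality, $\Ev D_\mu^2e^{cd|D_\mu|/\delta}=O(\eta^2/d^4)$. The Chernoff bound now gives
\[
{\rm Prob}\big(|\Xi(s)-\Xi(s')|>t\big)\le2\exp\Big[-cN\min\Big\{\frac{t^2d^4}{\alpha\eta^2},\frac{td}\delta\Big\}\Big].
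\]

The product states have $2^{-k}$-nets of size $e^{O(Ndk)}$. Link each point of a net to a nearest point of the preceding net, starting from a single state, at which $\Xi=o(1)$. With high probability, all links at level $k$ change $\Xi$ by $O(2^{-k}\sqrt{k\alpha/d^3}+k\delta)$. We stop when $2^{-k}\le d^{-4}$. Summing over the levels gives $|\Xi|=O(\sqrt{\alpha/d^3}+\delta\ln^2d)$ on the last net.

To pass from this net to all product states, consider the $P\times Nd^2$ matrix with rows $(X_1^\mu,\dots,X_N^\mu)$. Its blocks are independent, centered and of norm at most one. Hoeffding's inequality and a net argument bound its squared norm by $O(P+Nd^2)=O(Nd^3)$ with high probability. So $\Xi$ is $O(d^3)$-Lipschitz, and the last step costs $O(1/d)$. We have shown that
\[
\sup_s|\Xi(s)|=O\big(\sqrt{\alpha/d^3}\big)+o_d(1),
\]
uniformly for $0<\alpha\le d^3$. With (\ref{prodE}), this proves Theorem~\ref{thm:prod}. \qed

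\end{document}
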